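\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{ass}{Assumption}
\def\eps{\epsilon}
\def\Re{\mathbb{R}}
\def\one{\mathbf{1}}
\newcommand{\Post}{{\tt DFMOpost}}
\newcommand{\Inter}{{\tt DFMOinter}}

\title{The worst-case trade-off between function evaluations and consultations of the decision maker in derivative-free multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Evaluations versus consultations in DF multi-objective optimization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many black-box evaluations are needed to find a point that is $\eps$-stationary for a decision maker who can be consulted only $R$ times. The $q$ objectives are possibly nonconvex functions of $n$ variables, with Lipschitz gradients, bounded on the points not dominated by the starting point. The preference is unknown and monotone, with indifference surfaces of bounded curvature and comparable spacing. A consultation only concerns outcomes that are no better than the best one found. For fixed $q$ we give deterministic methods that use
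\[
{\cal O}\big(n\,\eps^{-2}\min\{\eps^{-1},\,1+\eps^{-2}/R\}^{q-1}\big)
\]
evaluations. For $q\ge3$, small $\eps$ and $n\ge\eps^{-(2q+3)}$, we prove that no deterministic method improves this bound by more than a power of $\log(1/\eps)$, for any $R$. In this setting the optimal exponent of $1/\eps$ for {\em a posteriori} methods is therefore $q+1$, whereas the known bounds for first-order and directional list-based methods have exponent $2q$. The first $1/\eps$ consultations do not lower the exponent, and about $\eps^{-2}$ are needed to bring it down to $2$.
\keywords{Multi-objective optimization \and Derivative-free methods \and Interactive methods \and Oracle complexity}
\end{abstract}

\section{Introduction}
We deal with the problem
\begin{equation}\label{prob}
\min_{x\in\Re^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top ,\qquad q\ge2,
\end{equation}
where $F$ is smooth but only its values are available. Methods for \eqref{prob} are classified by the moment at which the decision maker takes part \cite{miettinen}. She states her preference in advance in {\em a priori} methods, is consulted repeatedly in {\em interactive} methods \cite{gdf}, and chooses from a final list in {\em a posteriori} methods.

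The cost of computing a single point is well understood. With one objective, direct search reaches an $\eps$-stationary point in ${\cal O}(\eps^{-2})$ iterations \cite{vicente}. The exponent is optimal \cite{carmon}, and lower bounds of order $n\eps^{-2}$ on the number of function values in high dimension were recently obtained in \cite{peng,xia}. Multi-objective steepest descent finds one $\eps$-critical point in ${\cal O}(\eps^{-2})$ iterations as well \cite{fliege}.

The bounds for a posteriori methods are much larger. Cust\'odio et al.\ \cite{custodio} used the hypervolume indicator to obtain a bound with exponent $2q$ for direct multisearch. The same exponent appears for front descent methods \cite{lapucci}, and it becomes $q(p+1)/p$ when derivatives of order $p$ are available \cite{cristofari}. Liuzzi and Lucidi \cite{liuzzi} analyze a derivative-free linesearch method that explores around all the points of its list. They bound by ${\cal O}(n^{q+1}L(\eps)\eps^{-2q})$ the evaluations needed to make every point of the list $\eps$-critical, where $L(\eps)$ is the largest size of the list. Both \cite{custodio} and \cite{liuzzi} assume that the search directions always include a good common descent direction.

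These results leave the price of the a posteriori approach undetermined. Criticality of the whole list cannot explain it, since a list made of one critical point has that property. A list is computed because the preference is unknown, and it should contain a satisfactory point whatever the preference turns out to be. We therefore ask what this guarantee costs, and how much is saved when the decision maker can be consulted during the run. We are not aware of earlier bounds on this trade-off for nonconvex problems.

\subsection{Our contribution and structure of the paper}
We work with fixed $q$, under the smoothness and boundedness assumptions of \cite{liuzzi}, and with monotone preferences whose indifference surfaces have bounded curvature and comparable spacing. The goal is a point that is $\eps$-stationary for the decision maker's own trade-off weights.

We first present an a posteriori method, \Post. With ${\cal O}(n\eps^{-(q+1)})$ evaluations it builds a list of ${\cal O}(\eps^{-(q-1)})$ non-dominated $\eps$-critical points that serves all such preferences at once. It needs no assumption on search directions, but unlike the methods of \cite{liuzzi} it uses finite differences and known problem constants. An interactive version, \Inter, becomes cheaper once more than about $1/\eps$ consultations are allowed.

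Our main result is that these bounds are optimal up to logarithmic factors, for every number of consultations. It holds for deterministic methods, $q\ge3$ and large $n$. It applies even if each consultation reveals the entire preference on the outcomes that are no better than the best one found.

The algorithms combine the exploration of a whole list, as in \cite{liuzzi}, with reference points \cite{wierzbicki}, smoothed Chebyshev functions \cite{nesterov,lin} and a list shared among scalarizations \cite{zhang}. That a grid of width $\eps$ causes an error of order $\eps^2$ is familiar from convex approximation \cite{dudley}. The lower bound uses a resisting oracle \cite{ny} and chains of hidden variables modelled on \cite{carmon}. Its new ingredient is a recursive family of decoys, together with a preference for which no decoy contains a stationary point.

Section \ref{sec:not} gives the model and the main theorem. Sections \ref{sec:post} and \ref{sec:inter} analyze \Post\ and \Inter. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conc} summarizes the results and their limits. A geometric lemma is proved in the Appendix.

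\section{Notations and preliminary material}\label{sec:not}
Vector inequalities are componentwise, and $x$ dominates $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. We write $\one\in\Re^q$ for the vector of ones, $\Pi$ for the orthogonal projection onto $\one^\perp$, and ${\cal S}$ for the unit simplex of $\Re^q$. The $n\times q$ matrix of gradients is $\nabla F(x)$. The letter $C$ and the constants in ${\cal O}(\cdot)$ depend only on $q$, and $C$ may change from line to line. We take $0<\eps\le1$.

The following are Assumptions 1 and 2 of \cite{liuzzi} with normalized constants.

\begin{ass}\label{a1}
Each $f_i$ has a $1$-Lipschitz gradient.
\end{ass}
\begin{ass}\label{a2}
The starting point is $x_0=0$, $F(x_0)=0$, and $|f_i(x)|\le1$ for all $i$ and all $x$ not dominated by $x_0$.
\end{ass}

Recall that a function $E$ with a $K$-Lipschitz gradient satisfies
\begin{equation}\label{self}
\|\nabla E(z)\|^2\le 2K\,(E(z)-\inf E).
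\end{equation}
Assumption \ref{a2} gives $f_i\ge-1$ everywhere. Hence $\|\nabla f_i(x)\|\le2$ whenever $x$ is not dominated by $x_0$.

\begin{definition}[Preference]\label{def:pref}
A preference is a function $u\in C^1(\Re^q)$, with smaller values preferred, such that
\begin{itemize}
\item[(i)] $\nabla u\ge0$ and $1/2\le\one^\top\nabla u\le2$;
\item[(ii)] the trade-off weights $\lambda(z)=\nabla u(z)/\one^\top\nabla u(z)$ satisfy $\|\lambda(z)-\lambda(z')\|\le\|\Pi(z-z')\|$ whenever $u(z)=u(z')$.
\end{itemize}
\end{definition}
Condition (i) makes $u$ monotone and its indifference surfaces comparably spaced. Condition (ii) bounds their curvature. Weighted sums are preferences, and so is any $u$ satisfying (i) whose gradient has a small enough Lipschitz constant. No convexity is required.

The Pareto criticality measure of \cite{custodio,liuzzi} is $\mu(x)=\min_{\lambda\in{\cal S}}\|\nabla F(x)\lambda\|$. Stationarity for the decision maker is measured by
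\[
\mu_u(x)=\|\nabla F(x)\,\lambda(F(x))\|\ \ge\ \mu(x),
\]
which is within a factor $2$ of $\|\nabla(u\circ F)(x)\|$.

\begin{definition}[Method]
A method knows $n,q,\eps,R$, but neither $F$ nor $u$. It performs evaluations and consultations in an adaptive, deterministic order, and returns an evaluated point ($x_0$ counts as evaluated). An {\em evaluation} at $x$ gives $F(x)$. A {\em consultation} gives the restriction of $u$ to
\[
\{z\in\Re^q:\ u(z)\ge u(F(x))\ \text{for some point $x$ evaluated so far}\}.
\]
We denote by $Nf(n,\eps,R)$ the least $N$ such that some method returns a point with $\mu_u\le\eps$ after at most $N$ evaluations and $R$ consultations, for all $F$ satisfying Assumptions \ref{a1}--\ref{a2} and all preferences $u$.
\end{definition}

A posteriori methods use one consultation, placed at the end. Consultations are made this informative only to strengthen the lower bound. Our algorithms just ask for a favourite in given lists of evaluated points, and for the trade-off weights there, as in \cite{gdf}.

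\begin{theorem}\label{main}
Let $R\ge1$ and $t=\min\{\eps^{-1},\,1+\eps^{-2}/R\}$.
\begin{itemize}
\item[(a)] For $q\ge2$ and all $n$, $\ Nf(n,\eps,R)\le C\,n\,\eps^{-2}\,t^{q-1}$.
\item[(b)] For $q\ge3$ there is $\eps_0>0$, depending on $q$, such that for $\eps\le\eps_0$ and $n\ge\eps^{-(2q+3)}$,
\[
Nf(n,\eps,R)\ \ge\ \frac{n\,\eps^{-2}\,t^{q-1}}{\log^{C}(1/\eps)} .
\]
\end{itemize}
\end{theorem}

For $\ell\in\Re$, let $d_\ell(z)$ be the unique number $d$ with $u(z-d\one)=\ell$.

\begin{lemma}\label{lem:d}
The function $d_\ell$ is nondecreasing, and $d_\ell(z+r\one)=d_\ell(z)+r$. The difference $u(z)-\ell$ lies between $d_\ell(z)/2$ and $2d_\ell(z)$. The gradient $\nabla d_\ell(z)=\lambda(z-d_\ell(z)\one)$ is $1$-Lipschitz, and
\begin{equation}\label{cross}
\|\lambda(z)-\nabla d_\ell(z)\|\le2\sqrt{d_\ell(z)}\qquad\text{if }u(z)\ge\ell .
\end{equation}
\end{lemma}
\begin{proof}
All claims except \eqref{cross} follow from Definition \ref{def:pref} and the implicit function theorem. For \eqref{cross}, put $\ell'=u(z)$ and apply \eqref{self} to $d_\ell-d_{\ell'}$. This function is nonnegative, has a $2$-Lipschitz gradient, and equals $d_\ell(z)$ at $z$. \qed
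\end{proof}

\section{An a posteriori algorithm for all preferences}\label{sec:post}
To a reference point $c\in\one^\perp$ we associate the scalarization
\[
\psi_c(z)=\min_{v\in\one^\perp}\Big\{\max_i(z_i-v_i)+\|v-c\|^2\Big\}
=\max_{\lambda\in{\cal S}}\Big\{\lambda^\top(z-c)-\tfrac14\|\Pi\lambda\|^2\Big\}.
\]
Its gradient is the projection of $2(z-c)$ onto ${\cal S}$. Thus $\nabla\psi_c$ is $2$-Lipschitz, $\psi_c$ is nondecreasing, and $\psi_c(z+r\one)=\psi_c(z)+r$. We set
\[
\alpha=\frac{\eps}{52q},\qquad \nu=\frac{\eps\alpha}{4},\qquad \tau=\frac{\eps}{40\sqrt q},
\]
so that $2\tau^2\le\nu/2$. Let ${\cal G}$ be a cubic lattice in $\one^\perp$ with spacing $\tau/\sqrt q$. Every point of $\one^\perp$ is within distance $\tau$ of ${\cal G}$.

Suppose the decision maker states her weights at an outcome $z$. We put
\[
\bar c(z)=\Pi\big(z-\lambda(z)/2\big),
\]
and let $\hat c(z)$ be a point of ${\cal G}$ nearest to $\bar c(z)$.

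Both of our methods rest on the {\tt Sweep} procedure. In it, $\tilde\nabla F(x)$ is the forward-difference approximation of $\nabla F(x)$ with increment $\eps/(4\sqrt n)$. Each of its columns has error at most $\eps/8$. It is computed once per point, and the auxiliary points are not added to the list.

\begin{algorithm}[ht]
\caption{{\tt Sweep}$(X,{\cal C})$}
\begin{algorithmic}[1]
\State set $Y\leftarrow X$
\ForAll{$c\in{\cal C}$}
\State let $x^c$ minimize $\psi_c(F(x))$ over $X$, and set $g\leftarrow\tilde\nabla F(x^c)\nabla\psi_c(F(x^c))$
\If{$\|g\|\le\eps/2$} declare $c$ {\em settled}
\Else\ evaluate $x^c-\alpha g/\|g\|$, and add it to $Y$ unless $x_0$ dominates it
\EndIf
\EndFor
\State {\bf return} the set $X^+$ of non-dominated points of $Y$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\Post}
\begin{algorithmic}[1]
\State set ${\cal C}\leftarrow\{c\in{\cal G}:\|c\|\le\sqrt q+1\}$ and $X\leftarrow\{x_0\}$
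\Repeat\ $X\leftarrow{\tt Sweep}(X,{\cal C})$
\Until{all $c\in{\cal C}$ are settled in the same sweep}
\State present the list $X^*=\{x^c:c\in{\cal C}\}$, and obtain a favourite $\hat x$ and $\lambda(F(\hat x))$
\State {\bf return} $x^c$ for $c=\hat c(F(\hat x))$
\end{algorithmic}
\end{algorithm}

\subsection{Preliminary results}
In this subsection $X$ is a finite set of points, none of them dominated by $x_0$. We write $\phi_c=\psi_c\circ F$.

\begin{lemma}\label{lem:step}
If $c$ is settled, then $\|\nabla\phi_c(x^c)\|\le5\eps/8$. Otherwise the trial point $x'$ satisfies $\phi_c(x')\le\phi_c(x^c)-\nu$.
\end{lemma}
\begin{proof}
Since $\nabla\psi_c\in{\cal S}$, we have $\|g-\nabla\phi_c(x^c)\|\le\eps/8$. This gives the first claim.

For $\|x-x^c\|\le1$ we have $\|F(x)-F(x^c)\|\le3\sqrt q\|x-x^c\|$. Together with $\|\nabla F(x^c)\|\le2\sqrt q$, this yields
\[
\|\nabla\phi_c(x)-\nabla\phi_c(x^c)\|\le(1+2\sqrt q\cdot2\cdot3\sqrt q)\|x-x^c\|\le13q\|x-x^c\| .
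\]
If $\|g\|>\eps/2$, the slope of $\phi_c$ along $-g/\|g\|$ is at most $-3\eps/8$. The decrease is then at least $3\eps\alpha/8-13q\alpha^2/2=\nu$. \qed
\end{proof}

The next result shows that one sweep serves every decision maker whose reference point belongs to ${\cal C}$.

\begin{proposition}\label{prop:sweep}
Let $u$ be a preference with $\min_Xu\circ F\le u(0)$, let $\hat x$ attain this minimum, and suppose that $c=\hat c(F(\hat x))\in{\cal C}$. If $c$ is settled, then $\mu_u(x^c)\le\eps$. Otherwise $\min_{X^+}u\circ F\le u(F(\hat x))-\nu/4$.
\end{proposition}
\begin{proof}
Put $\hat z=F(\hat x)$, $\ell=u(\hat z)$ and $E=\psi_c-d_\ell$. We first show that
\begin{equation}\label{touch}
E(\hat z)\le\inf E+2\tau^2 .
\end{equation}
The function $\varphi(v)=\|v-c\|^2-d_\ell(v)$ is $1$-strongly convex on $\one^\perp$. Its gradient at $\Pi\hat z$ is $2(\bar c(\hat z)-c)$, so $\varphi(\Pi\hat z)\le\min\varphi+2\tau^2$. By Lemma \ref{lem:d}, $d_\ell(z)\le d_\ell(v)+\max_i(z_i-v_i)$ for all $z$ and $v$, and hence $E\ge\min\varphi$. Taking $v=\Pi\hat z$ in the definition of $\psi_c$ gives $E(\hat z)\le\varphi(\Pi\hat z)$. This proves \eqref{touch}.

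Since $d_\ell(\hat z)=0$, it follows that
\begin{equation}\label{touch2}
d_\ell(z)\le\psi_c(z)-\psi_c(\hat z)+2\tau^2\qquad\text{for all }z .
\end{equation}

Suppose that $c$ is not settled. The trial point has $\phi_c(x')\le\psi_c(\hat z)-\nu$. By \eqref{touch2}, $d_\ell(F(x'))\le-\nu/2$, and so $u(F(x'))\le\ell-\nu/4<u(0)$. In particular, $x_0$ does not dominate $x'$. Filtering does not increase the minimum of $u\circ F$, and the claim follows.

Suppose that $c$ is settled, and let $z=F(x^c)$. Then $\psi_c(z)\le\psi_c(\hat z)$ and $u(z)\ge\ell$. Hence $0\le d_\ell(z)\le2\tau^2$ and $E(z)\le E(\hat z)$. As $\nabla E$ is $3$-Lipschitz, \eqref{self}, \eqref{touch} and \eqref{cross} give
\[
\|\nabla\psi_c(z)-\lambda(z)\|\le\|\nabla E(z)\|+\|\nabla d_\ell(z)-\lambda(z)\|\le(\sqrt{12}+\sqrt8)\tau\le7\tau .
\]
Therefore $\mu_u(x^c)\le5\eps/8+14\sqrt q\,\tau\le\eps$. \qed
\end{proof}

\subsection{Worst-case complexity of \Post}
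\begin{proposition}\label{prop:post}
Under Assumptions \ref{a1}--\ref{a2}, \Post\ uses ${\cal O}(n\eps^{-(q+1)})$ evaluations. The list $X^*$ does not depend on $u$. It consists of ${\cal O}(\eps^{-(q-1)})$ mutually non-dominated points, all with $\mu\le\eps$. For every preference $u$, the returned point has $\mu_u\le\eps$.
\end{proposition}
\begin{proof}
We have $|{\cal C}|={\cal O}(\eps^{-(q-1)})$. For each $c$, the value $\min_X\phi_c$ starts at $\psi_c(0)$, never increases, and stays above $\psi_c(0)-1$. When $c$ is not settled, the trial point has $\phi_c(x')<\psi_c(0)$, so $x_0$ does not dominate it and the value drops by $\nu$. There are thus at most $|{\cal C}|/\nu$ trial points, each costing at most $n+1$ evaluations.

At termination Lemma \ref{lem:step} gives $\mu(x^c)\le\|\nabla\phi_c(x^c)\|\le\eps$ for all $c\in{\cal C}$. Moreover $\|F(\hat x)\|\le\sqrt q$, so $\hat c(F(\hat x))\in{\cal C}$. We conclude by the settled case of Proposition \ref{prop:sweep} with $X=X^*$. The proof of that case does not use the comparison with $u(0)$. \qed
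\end{proof}

\section{\Inter\ -- an interactive version of \Post}\label{sec:inter}
When the weights are known at the current point, only nearby reference points matter for the next $J$ sweeps. \Inter\ alternates such local explorations with consultations.

\begin{algorithm}[ht]
\caption{\Inter}
\begin{algorithmic}[1]
\State {\bf data.} an integer $J\ge1$
\State set $\bar x\leftarrow x_0$, and obtain $\lambda(F(x_0))$ by one consultation
\Loop
\State set ${\cal C}\leftarrow\{c\in{\cal G}:\|c-\bar c(F(\bar x))\|\le3J\eps\}$ and $X_0\leftarrow\{\bar x\}$
\State compute $X_{k+1}\leftarrow{\tt Sweep}(X_k,{\cal C})$ for $k=0,\dots,J-1$
\State by one consultation, obtain a favourite $\hat x_k\in X_k$ and $\lambda(F(\hat x_k))$ for all $k\le J$
\If{for some $k<J$ the point $c=\hat c(F(\hat x_k))$ is in ${\cal C}$ and was settled in the sweep of $X_k$}
\State {\bf return} the point $x^c$ of that sweep
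\EndIf
\State set $\bar x\leftarrow\hat x_J$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:inter}
Under Assumptions \ref{a1}--\ref{a2} and for every preference $u$, \Inter\ returns a point with $\mu_u\le\eps$. It uses at most $2+8/(J\nu)$ consultations and ${\cal O}(n(\eps^{-2}+J)J^{q-1})$ evaluations.
\end{proposition}
\begin{proof}
Consider one pass of the loop, and put $z_k=F(\hat x_k)$ and $\ell_k=u(z_k)$. The values $\ell_k$ are nonincreasing, and at most $u(0)$. If the method stops, Proposition \ref{prop:sweep} gives $\mu_u\le\eps$. We claim that otherwise $\ell_J\le\ell_0-J\nu/4$.

Suppose not. Then $0\le d_{\ell_k}(z_0)\le J\nu/2$ for all $k$. Each point of $X_k$ is reached from $\bar x$ by at most $J$ steps of length $\alpha$, so $\|z_k-z_0\|\le3\sqrt q\,\alpha J\le J\eps$. By Lemma \ref{lem:d},
\[
\|\lambda(z_k)-\lambda(z_0)\|\le\|z_k-z_0\|+\|\nabla d_{\ell_k}(z_0)-\lambda(z_0)\|\le J\eps+2\sqrt{J\nu/2}\le2J\eps .
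\]
Hence $\|\bar c(z_k)-\bar c(z_0)\|\le2J\eps$, and $\hat c(z_k)\in{\cal C}$. For $k<J$ this reference point was not settled, so $\ell_{k+1}\le\ell_k-\nu/4$ by Proposition \ref{prop:sweep}. Summing over $k$ gives a contradiction.

Since $u\circ F\ge u(-\one)\ge u(0)-2$, there are at most $1+8/(J\nu)$ passes. Each costs ${\cal O}(nJ|{\cal C}|)$ evaluations, and $|{\cal C}|={\cal O}(J^{q-1})$. \qed
\end{proof}

Theorem \ref{main}(a) now follows. If $R\le2$ or $t=\eps^{-1}$, then $t\ge\eps^{-1}/2$ and we use \Post. Otherwise we use \Inter\ with $J=\lceil8/(\nu(R-2))\rceil={\cal O}(t)$.

\section{A lower bound for all deterministic methods}\label{sec:lower}
In this section $q\ge3$, $m=q-1$, $M=\log(1/\eps)$, and $\eps$ is small enough in terms of $q$. We first work in rescaled variables. An outcome is described by a position $y\in\Re^m$ along the front and a height $h$ in the direction $\one$. The indifference surface of level $\ell$ has the equation $h+w(y,\ell)=\ell$.

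The hard problem is a {\em well}, that is, a stack of flat floors. Each floor of a well of radius $s$ contains many wells of radius $\sigma=\sqrt s$. One of them is marked, and the next floor opens only when its bottom has been reached. The unmarked wells look the same as the marked one, so the method has to descend them all.

The difficulty is to keep the unmarked wells free of points that are stationary for the decision maker. They have depth up to $\sigma^2$, so her indifference surfaces need slope $\sigma$ there. A cone of that slope would have height $s\sigma$, and moving its tip would force the floors to be too far apart. We use instead a corrugated surface, which has slope $\sigma$ on the unmarked wells but height only ${\cal O}(s)$. Such a surface is provided by the following lemma, proved in the Appendix. It is the only place where $m\ge2$ is used.

\begin{lemma}\label{lem:V}
There is $C_1\ge1$ such that the following holds for all large $\sigma$ and $s=\sigma^2$. There is a set $A\subset\Re^m$ with $\sigma^m/C_1\le|A|\le\sigma^m$ such that the cubes $B_a=a+[-3\sigma,3\sigma]^m$, $a\in A$, are disjoint and contained in $(-s,s)^m$. For each $a\in A$ there is a $C^1$ function $V_a$ such that
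\begin{itemize}
\item[(V1)] on $[-3s,3s]^m$ we have $|V_a|\le C_1s$ and $\|\nabla V_a\|\le C_1\sigma$, and $\nabla V_a$ is $C_1$-Lipschitz;
\item[(V2)] $\partial_iV_a(y)={\rm sign}(y_i)$ if $|y_i|\ge s$;
\item[(V3)] $\|\nabla V_a\|\ge1/C_1$ outside $B_a$, and $\|\nabla V_a\|\ge\sigma$ on $B_{a'}$ for all $a'\ne a$;
\item[(V4)] $V_a(y)=\frac12\sum_i(|y_i-a_i|-\sigma)_+^2$ on $B_a$.
\end{itemize}
\end{lemma}

\subsection{The construction}
Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\omega(r)=1-S(2|r|-1)$. We also need three scalar functions with Lipschitz derivatives.
\begin{itemize}
\item $\Psi(r)$ equals $0$ for $r\le\frac12$, $8(r-\frac12)^2$ on $[\frac12,\frac34]$, $1-8(1-r)^2$ on $[\frac34,1]$, and $1$ for $r\ge1$.
\item $\Phi(r)$ equals $\frac12(1+\sin(\pi r/4))$ on $[-2,2]$, and is constant on each side of this interval.
\item $\Upsilon(r)$ equals $0$ for $r\ge-\frac12$ and $(r+\frac12)^2$ on $[-1,-\frac12]$, and has slope $-1$ for $r\le-1$.
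\end{itemize}
They satisfy $0\le\Psi'\le4$, $\Phi(-1)>1/8$, and
\begin{equation}\label{scalar}
\Psi=\Psi'^2/32\ \text{ where }\Psi\le\tfrac12,\qquad
\Phi'\ge\tfrac14\ \text{ on }[-1,1],\qquad
1-\Phi\le4\Phi'^2\ \text{ on }[0,\infty).
\end{equation}

Define radii by $s_k=\max\{t/M^3,M^2\}$ and $s_{j-1}=\sqrt{s_j}$, where $k\ge1$ is chosen so that $M\le s_0<M^2$. Then $k\le\log_2M$.

A well $Q$ of level $j$ has radius $s=s_j$, a centre $\bar y$, and the cube $\bar y+[-3s,3s]^m$. It owns $T$ real variables $\xi_1,\dots,\xi_T$, called its {\em keys}, and different wells own different keys. A well of level $0$ has $T=1$ and no floors.

A well of level $j\ge1$ has $T=P\theta$ keys, where $\theta=\lceil C_2s\rceil$, and floors $p=1,\dots,P-1$. Floor $p$ contains a well $Q_{p,a}$ of level $j-1$ and centre $\bar y+a$ for each $a\in A$, with $A$ given by Lemma \ref{lem:V} for $\sigma=s_{j-1}$. One of these wells, $Q_p^*=Q_{p,a_p}$, is {\em marked}, and we denote its last key by $\xi_p^*$. There is a single well of level $k$, the {\em top} well, centred at $0$. We take
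\[
P=\lfloor\delta s^2/\theta\rfloor\ \text{ for }1\le j<k,\qquad P=\lceil8\eps^{-2}/(sM^3)\rceil\ \text{ for }j=k .
\]
Here $C_2\ge4(C_1+3)$ is a large constant, and $\delta\le1/3$ is a small one.

For a well $Q$ we put $\xi_0=1$, $\xi_{T+1}=0$ and $\ell_p=-p(2\theta-1)$, and define
\begin{align*}
\chi_Q(y)&=\prod_i\big(1-S(|y_i-\bar y_i|/s-2)\big),\qquad
\eta_Q(y)=\tfrac12\sum_i(|y_i-\bar y_i|-s)_+^2,\\
g_p&=\omega\Big(\frac8\theta\Big[\sum_{v\le p\theta}(1-\Psi(\xi_v))^2+\sum_{v>p\theta}\Psi(\xi_v)^2\Big]\Big),\\
D_v&=\beta_v\Psi(\xi_{v-1})+\Psi(\xi_{v+1}),\qquad \Sigma_Q=\sum_{v=1}^TD_v\Phi(\xi_v).
\end{align*}
The coefficients are $\beta_{p\theta+1}=g_p\Psi(\xi_p^*)$ for each floor $p$, and $\beta_v=1$ otherwise. The {\em gate} $g_p$ detects that the keys are in the state corresponding to floor $p$. Finally we define, recursively,
\begin{align*}
H_Q(y,\xi)&=-\chi_Q(y)\,\Sigma_Q+\sum_pg_p\sum_{a\in A}H_{Q_{p,a}}(y,\xi),\\
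w_Q(y,\ell)&=\sum_p\omega\Big(\frac{2(\ell-\ell_p)}\theta\Big)\Big[\chi_Q(y)V_{a_p}(y-\bar y)+w_{Q_p^*}(y,\ell-\ell_p)\Big].
\end{align*}
For the top well, the factor $\chi_Q$ is omitted from $H_Q$.

Let $W_j$ be the number of keys owned by a well of level $j<k$ and its descendants. Then $W_0=1$ and $W_j=T+(P-1)|A|W_{j-1}$, with $s_j/C\le P-1\le s_j/2$. The identity $s_j\,s_{j-1}^m\,s_{j-1}^{m+2}=s_j^{m+2}$ gives, by induction,
\[
C^{-j}(s_j/s_0)^{m+2}\le W_j\le s_j^{m+2}.
\]
Let $W^*=|A|W_{k-1}$ be the number of keys in one floor of the top well, and $W$ the total number of keys. With $T$ referring to the top well, we obtain
\begin{equation}\label{count}
s_k^{m+1}M^{-C}\le W^*\le s_k^{m+1},\qquad \frac{\eps^{-2}}{M^3}\le T\le\frac{C\eps^{-2}}{M^3},\qquad W\le\eps^{-(q+1)} .
\end{equation}

\subsection{Preliminary results}
\begin{lemma}\label{lem:bounds}
Let $Q$ be a well of level $j$ and radius $s$.
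\begin{itemize}
\item[(i)] $-3T\le H_Q\le0$, $\ |w_Q|\le(C_1+1)s$, $\ |\partial_\ell w_Q|\le\frac12$, and $\|\nabla_yH_Q\|,\|\nabla_yw_Q\|\le s/8$.
\item[(ii)] If $j<k$, then $H_Q$ and $w_Q$ vanish outside the cube of $Q$ and are at most $s^2$ in absolute value. Moreover $w_Q=0$ for $|\ell|\ge s^2$.
\item[(iii)] The partial derivatives of $H_Q$ with respect to all keys are bounded by $C$. The maps $\nabla H_Q$ and $\nabla_yw_Q(\cdot,\ell)$ are $C(j+1)$-Lipschitz.
\item[(iv)] If $j\ge1$, $\chi_Q(y)=1$ and all keys of $Q$ exceed $-1$, then each of them satisfies
\[
-\partial H_Q/\partial\xi_v\ge D_v\Phi'(\xi_v)+\Psi'(\xi_v)/10 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being immediate. On the support of $g_p$, the vector $(\Psi(\xi_v))_v$ is within $\sqrt{\theta/8}$ of the indicator of $\{1,\dots,p\theta\}$. These indicators are at least $\sqrt\theta$ apart, so the gates have disjoint supports. Hence at most one child contributes to $H_Q$ at any point. At most one floor contributes to $w_Q$ as well. By induction, a child has values at most $s$ in absolute value and $y$-gradients of norm at most $\sigma/8$.

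We have $0\le\Sigma_Q\le2T$ and $\|\nabla\chi_Q\|\le C/s$, and $T\le\delta s^2$ for $j<k$. With (V1) and $\delta$ small, this gives (i) and (ii), except for the bound on $\partial_\ell w_Q$. For that bound, note that $\omega(2(\ell-\ell_p)/\theta)$ varies only where $|\ell-\ell_p|\ge\theta/4>s$, and there $w_{Q_p^*}$ vanishes. Thus $|\partial_\ell w_Q|$ is bounded either by the child's derivative or by $Cs/\theta$, which is at most $1/2$ for $C_2$ large.

Direct differentiation gives
\[
|\partial g_p/\partial\xi_v|\le C\Psi'(\xi_v)/\theta,\qquad\|\nabla g_p\|\le C/\sqrt\theta,\qquad\|\nabla^2g_p\|\le C/\theta,
\]
where second derivatives are taken almost everywhere. A key occurs only in the formulas of its own well and, possibly, in one coefficient $\beta_v$ of the parent. This gives the first claim of (iii). It follows that the full gradient of a child has norm at most $C\sigma$, because only ${\cal O}(\sigma^2)$ of its partial derivatives are nonzero at a point. Multiplying a child by $g_p$ therefore adds at most $C\sigma/\sqrt\theta+Cs/\theta\le C$ to the norm of its Hessian.

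The Hessian of $\Sigma_Q$ is bounded, since it is a bounded tridiagonal matrix plus the contribution of one gated term. For $j<k$ we also have $\Sigma_Q\le s^2$ and $\|\nabla\Sigma_Q\|\le Cs$, so the Hessian of $\chi_Q\Sigma_Q$ is bounded. By (V1), so is that of $\chi_QV_{a_p}$. This proves (iii).

For (iv), the terms that come from differentiating a gate add up to at most $C(s+1)\Psi'(\xi_v)/\theta$ in absolute value. This is at most $\Psi'(\xi_v)/80$ for $C_2$ large. All other terms of $-\partial H_Q/\partial\xi_v$ are nonnegative. They include $D_v\Phi'(\xi_v)$, and also $\Psi'(\xi_v)\Phi(\xi_{v-1})$ if $v\ge2$ or $\Psi'(\xi_1)\Phi(\xi_2)$ if $v=1$. We conclude because $\Phi(-1)>1/8$. \qed
\end{proof}

From now on we write $\kappa=\min\{1/20,1/(2C_1)\}$ and
\[
w=w_{\rm top},\qquad G=H_{\rm top}+\sum_{\text{all keys}}\Upsilon(\xi_v),\qquad \bar H=M\eta_{\rm top}+G .
\]
The next result is the core of the proof. It says that nothing is stationary before the last key of the top well has been used.

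\begin{proposition}\label{prop:nostat}
Suppose that
\[
|\bar H(y,\xi)+w(y,\ell)-\ell|\le1,\quad \|\nabla_\xi\bar H(y,\xi)\|\le\kappa,\quad \|\nabla_y\bar H(y,\xi)+\nabla_yw(y,\ell)\|\le\kappa .
\]
Then the last key of the top well is at least $1$.
\end{proposition}
\begin{proof}
Write $\partial_v$ for the partial derivative of $\bar H$ with respect to a key $\xi_v$. If $\xi_v\le-1/2$, then $\Psi'(\xi_v)=0$ and $H_{\rm top}$ is locally nonincreasing in $\xi_v$, so $|\Upsilon'(\xi_v)|\le|\partial_v|$. Hence all keys exceed $-1$, and $\sum\Upsilon(\xi_v)\le\kappa^2/4\le1$.

Suppose that the conclusion fails. We show by downward induction on $j$ that there is a well $Q$ of level $j$ with the following properties.
\begin{itemize}
\item[(a)] Its last key is smaller than $1$, and the gates leading to it from the top all equal $1$.
\item[(b)] For some $\ell'$ and some $e$ with $|e|\le1+4(k-j)$, the expressions
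\[
\bar H+w(\cdot,\ell)-\ell\qquad\text{and}\qquad M_Q\eta_Q+H_Q+w_Q(\cdot,\ell')-\ell'+e
\]
have the same value and the same $y$-gradient at $(y,\xi)$. Here $M_Q=M$ for the top well and $M_Q=1$ otherwise.
\end{itemize}
The top well has these properties. Let $Q$ be any well that has them.

{\em Step 1: the cut-off is inactive.} If $|y_i-\bar y_i|\ge2s$ for some $i$, then $\|\nabla\eta_Q\|\ge s$. By Lemma \ref{lem:bounds}(i) the $y$-gradient in (b) then has norm at least $3s/4$, which is impossible. So $\chi_Q=1$ near $y$.

The terms of $\bar H$ other than $H_Q$ are nonincreasing in the keys of $Q$. If $j=0$, this gives $|\partial_1|\ge\Phi'(\xi_1)\ge1/4$, a contradiction. It therefore suffices to pass from level $j\ge1$ to level $j-1$.

{\em Step 2: the keys identify a floor.} By Lemma \ref{lem:bounds}(iv), each key of $Q$ satisfies
\begin{equation}\label{drive}
|\partial_v|\ge D_v\Phi'(\xi_v)+\Psi'(\xi_v)/10 .
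\end{equation}
Call a key {\em on} if it is at least $1$. By \eqref{scalar} and \eqref{drive}, a key that is not on has $D_v\le4\kappa\le1/5$. So the first key is on, and the predecessor of a key that is on is also on. By (a), the keys that are on form a set $\{1,\dots,v_0\}$ with $v_0<T$. Since $\beta_{v_0+1}\le1/5$, we have $v_0=p\theta$ for some floor $p$.

For $v\le p\theta$ we have $D_v\ge1$, and hence $1-\Phi(\xi_v)\le4\partial_v^2$. For $v\ge p\theta+2$ we have $\Psi(\xi_v)\le D_{v-1}\le1/5$, and hence $\Psi(\xi_v)\le4\partial_v^2$. All these errors add up to at most $4\kappa^2$, and they concern every key except $\xi_{p\theta+1}$. It follows that $g_p=1$ and that the other gates vanish. Then $\Psi(\xi_p^*)=\beta_{p\theta+1}\le1/5$, so $Q_p^*$ has property (a).

Counting the nonzero terms, $\sum_{v\le p\theta}D_v=p(2\theta-1)+\Psi(\xi_{p\theta+1})$. Also $\sum_{v>p\theta}D_v\le2+8\kappa^2$. Therefore, near $y$,
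\begin{equation}\label{floor}
H_Q=\ell_p+e'+\sum_aH_{Q_{p,a}},\qquad |e'|\le4,
\end{equation}
where $e'$ does not depend on $y$.

{\em Step 3: the level matches the floor.} Let $i$ be an index with $|y_i-\bar y_i|\ge s$. All children vanish near $y$, and by (V2) the $i$th partial derivative in (b) has absolute value
\begin{equation}\label{outward}
M_Q(|y_i-\bar y_i|-s)+\sum_{p'}\omega\big(2(\ell'-\ell_{p'})/\theta\big).
\end{equation}
Hence $M_Q\eta_Q(y)\le\kappa^2/2\le1$. From (b), \eqref{floor} and Lemma \ref{lem:bounds} we get
\[
|\ell'-\ell_p|\le(C_1+2)s+4k+3\le\theta/4,
\]
because $s\ge M^2$. Thus, near $y$,
\[
w_Q(\cdot,\ell')=V_{a_p}(\cdot-\bar y)+w_{Q_p^*}(\cdot,\ell'-\ell_p).
\]

{\em Step 4: the position is in the marked well.} The quantity \eqref{outward} would now be at least $1$. So no such index $i$ exists, and $\eta_Q=0$ near $y$. Outside the cubes of the children, the $y$-gradient in (b) is $\nabla V_{a_p}$, of norm at least $1/C_1>\kappa$. In the cube of an unmarked child its norm is at least $\sigma-\sigma/8$, by (V3). So $y$ lies in the cube of $Q_p^*$, where $V_{a_p}(\cdot-\bar y)=\eta_{Q_p^*}$ by (V4). Hence $Q_p^*$ has property (b), with $\ell'-\ell_p$ and $e+e'$. \qed
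\end{proof}

We now hide the keys and rescale. Let $U$ be an $(n-m)\times W$ matrix with orthonormal columns $e_v$, one for each key. Let $\rho=C_3\eps^{-(q+1)}$ with $C_3$ large. For $\zeta\in\Re^{n-m}$ put
\[
H(y,\zeta)=M\eta_{\rm top}(y)+\big(1-S(\|\zeta\|/\rho-2)\big)\,G(y,U^\top\zeta)+\tfrac12(\|\zeta\|-\rho)_+^2 .
\]
Let the columns of the $q\times m$ matrix $B$ be an orthonormal basis of $\one^\perp$. Set $\gamma=6M\eps/\kappa$ and
\[
Z(y,h)=\frac\gamma4By+\frac{\gamma^2}{2M}\Big(h+\frac12\Big)\one .
\]
The problem and the preference are
\begin{equation}\label{Fu}
F(\gamma y,\gamma\zeta)=Z(y,H(y,\zeta)),\qquad u(Z(y,h))=\frac{\gamma^2}{2M}\,\ell\quad\text{where }h+w(y,\ell)=\ell .
\end{equation}
The last equation has a unique solution $\ell$, because $|\partial_\ell w|\le1/2$.

\begin{proposition}\label{prop:adm}
For every choice of the marks and of $U$, the function $F$ satisfies Assumptions \ref{a1}--\ref{a2} and $u$ is a preference. If $\mu_u(\gamma y,\gamma\zeta)\le\eps$, then $\|\zeta\|<2\rho$ and $e_T^\top\zeta\ge1$, where $e_T$ belongs to the last key of the top well.
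\end{proposition}
\begin{proof}
By Lemma \ref{lem:bounds}, $\|\nabla_\xi G\|\le C\sqrt W$, $\|\nabla_yG\|\le\rho$, and $|G|\le C\rho\sqrt W$ for $\|\xi\|\le3\rho$. So the radial cut-off adds only a constant to the Hessian bound. Since $k\le\log_2M$, the map $\nabla H$ is $2M$-Lipschitz and $\nabla_yw(\cdot,\ell)$ is $(M/8)$-Lipschitz. This gives Assumption \ref{a1}.

We have $H(0,0)=-1/2$, so $F(0)=0$. By \eqref{count} and the choice of $s_k$, for small $\eps$ we have $\gamma s_k\le1/(4q)$ and $T\gamma^2\le1/4$. Write $Y=\gamma\|y\|$, and let $\bar h$ be the coefficient of $\one$ in $F$. Then $\bar h\ge\frac14(Y-\frac14)_+^2-\frac18$. A point not dominated by $x_0$ has $\bar h\le Y/4$. This forces $Y\le2$ and $|\bar h|\le1/2$, which proves Assumption \ref{a2}.

Differentiating \eqref{Fu} gives
\[
\one^\top\nabla u=\frac1{1-\partial_\ell w}\in[2/3,2],\qquad \lambda=\frac\one q+\frac{2\gamma}MB\,\nabla_yw(y,\ell).
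\]
We have $\lambda\ge0$, because $\|\nabla_yw\|\le s_k/8$. Since $\Pi Z=\gamma By/4$, Definition \ref{def:pref}(ii) holds as well. Moreover
\[
\mu_u=\frac{3\eps}\kappa\,\big\|(\nabla_yH+\nabla_yw,\ \nabla_\zeta H)\big\| .
\]

Suppose that the last norm is at most $\kappa/3$. For $\|\zeta\|\ge2\rho$ we would have $\|\nabla_\zeta H\|\ge\rho-C\sqrt W$, so $\|\zeta\|<2\rho$. Next, $\xi_v\,\partial G/\partial\xi_v\ge0$ for $|\xi_v|\ge2$, and hence $\xi^\top\nabla_\xi G\ge-CW$. If $\|\zeta\|>\rho$, the radial derivative of $H$ is then at least $\|\zeta\|-\rho-CW/\rho$. For $C_3$ large this yields $(\|\zeta\|-\rho)_+\le2\kappa/3$. Consequently $\|\nabla_\xi G\|\le\kappa$ and $|H-\bar H|\le1$ at $\xi=U^\top\zeta$, and Proposition \ref{prop:nostat} applies. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}
Fix a method, and let $P$, $T$, $\theta$ and $\ell_p$ refer to the top well unless stated otherwise. We run the method for fewer than
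\[
N_0=\frac{\lfloor n/4\rfloor}{k+1}\,\big(T+(P-1-R)_+W^*\big)
\]
evaluations and at most $R$ consultations, choosing $U$ and the marks during the run.

{\em Revealing keys.} A key is {\em hidden} until its column $e_v$ is chosen, and {\em revealed} afterwards. A well or a floor is {\em complete} when all keys in it, including those of its descendants, are revealed. On each floor we mark the well that is completed last.

In any well, the first hidden key is called {\em open}, unless it has index $p\theta+1$ and floor $p$ of that well is incomplete. Only open keys will be revealed. Hence a well is complete as soon as its last key is revealed. In particular, as long as a floor is incomplete, the last key of its eventually marked well is hidden.

{\em Evaluations.} We answer a query $(\gamma y,\gamma\zeta)$ by formula \eqref{Fu}, with all hidden keys set to $0$. By the previous observation, the answer does not depend on marks that are still undecided.

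Call the top well {\em active}. Call a child of an active well active if its gate is positive and its cube contains $y$. There is at most one active well on each level. We {\em charge} the query to the open keys of the active wells, so to at most $k+1$ keys. After answering, we reveal every key that has been charged $\lfloor n/4\rfloor$ times.

{\em Consultations.} Let $p^*$ be the least $p\ge1$ such that key $p\theta+1$ of the top well is hidden, or $p^*=P$ if there is none. The top floors $p<p^*$ are complete. If $p^*<P$, we complete floor $p^*$ by revealing its open keys one at a time.

In all evaluations so far, the top keys with index above $p^*\theta$ were set to $0$. So $\Sigma_{\rm top}\le p^*(2\theta-1)+1$ and $H\ge\ell_{p^*}-1-s_k$ at all evaluated points. Their levels therefore satisfy $\ell\ge\ell_{p^*}-\theta/4$. For such $\ell$, the function $w(\cdot,\ell)$ involves only the top floors $p\le p^*$, whose marks are all decided. The answer to the consultation is thus determined, and we give it.

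{\em Choice of the columns.} To reveal a key, we choose a unit vector $e_v$ orthogonal to the earlier columns and to the vectors $\zeta$ of all queries charged to this key. We also require $|e_v^\top\zeta|\le1/2$ for all earlier queries with $\|\zeta\|\le3\rho$.

The orthogonality conditions leave a subspace of dimension at least $n/2$. A uniformly random unit vector in it violates one given inequality with probability at most $2\exp(-n/(144\rho^2))$, by the standard bound on spherical caps \cite{ball}. There are at most $nW$ queries, and $n\ge\eps^{-(2q+3)}$ gives $n/\rho^2\ge n^{1/(2q+3)}/C$. By the union bound, a suitable $e_v$ exists. At the end of the run we reveal all remaining keys in the same way.

{\em Consistency.} The final $F$ agrees with every answer. This is clear if $\|\zeta\|>3\rho$. Otherwise, each key that was hidden at the time of the query has true value $|\xi_v|\le1/2$. So $\Psi(\xi_v)=\Upsilon(\xi_v)=0$, and all gates have the values we used. It remains to consider the factor $\Phi(\xi_v)$. Its coefficient is nonzero only if its well is active and $D_v>0$. Since $\Psi(\xi_{v+1})=0$, the latter requires $\beta_v\Psi(\xi_{v-1})>0$, which means that $\xi_v$ was open. The query was then charged to this key, so $\xi_v=0$ exactly.

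{\em Counting.} If the last top key had been revealed during the run, all keys would have been revealed. Each consultation completes at most one top floor, and reveals no key of the top well itself. At least $T+(P-1-R)_+W^*$ keys would then have been charged $\lfloor n/4\rfloor$ times each, which takes $N_0$ evaluations. So the last top key stays hidden. Every evaluated point therefore has $\|\zeta\|>3\rho$ or $e_T^\top\zeta\le1/2$. By Proposition \ref{prop:adm}, none of them has $\mu_u\le\eps$.

It remains to estimate $N_0$. If $t\ge M^5$, then $s_k=t/M^3$ and $t\le2\eps^{-2}/R$. Hence $P\ge8\eps^{-2}/t\ge4R$, and \eqref{count} gives
\[
(P-1-R)W^*\ge PW^*/2\ge\eps^{-2}t^mM^{-C}.
\]
If $t<M^5$, then already $T\ge\eps^{-2}t^mM^{-C}$. In both cases $N_0\ge n\eps^{-2}t^{q-1}M^{-C}$. \qed

\section{Conclusions}\label{sec:conc}
Table \ref{tab} collects the bounds. The upper bounds hold for all $q\ge2$ and all $n$. For $q\ge3$, small $\eps$ and $n\ge\eps^{-(2q+3)}$, they are optimal among deterministic methods up to a power of $\log(1/\eps)$.

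\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}\hline
consultations & evaluations & algorithm\\\hline
$1\le R\le\eps^{-1}$ & ${\cal O}(n\,\eps^{-(q+1)})$ & \Post\\
$\eps^{-1}\le R\le\eps^{-2}$ & ${\cal O}(n\,\eps^{-2q}/R^{q-1})$ & \Inter\ (\Post\ if $R\le2$)\\
$R\ge\eps^{-2}$ & ${\cal O}(n\,\eps^{-2})$ & \Inter\ (\Post\ if $R\le2$)\\\hline
\end{tabular}
\caption{Evaluations needed to obtain $\mu_u\le\eps$}\label{tab}
\end{table}

In this model, an exponent that grows with $q$ is the price of not knowing the preference. It can be lowered from $2q$ to $q+1$ without any interaction. Lowering it further requires a number of consultations that grows polynomially in $1/\eps$.

We have not proved the lower bound for $q=2$, for randomized methods, or in small dimension. Also, the hard preferences have trade-off weights that vary slowly along each indifference surface but quickly from one surface to the next. For the smaller class of preferences with a Lipschitz gradient the upper bounds remain valid, and we do not know whether they are sharp.

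\appendix
\section{Appendix: A technical result}
We prove Lemma \ref{lem:V}. Let $A=40\sigma\mathbb{Z}^m\cap[s/2,3s/4]^m$. For large $\sigma$ this set has the required size, and its cubes are disjoint and lie in $(-s,s)^m$. Fix $a\in A$, and let $b=a+(20\sigma,0,\dots,0)$. We first build a function $V$ whose flat part is centred at $b$, in a trough between two corrugations. We then move the flat part to $a$.

Let $\eta$ be the even function with $\eta(0)=0$ whose derivative is $(r-\sigma)_+$ on $[0,3\sigma]$, decreases linearly from $2\sigma$ to $1$ on $[3\sigma,4\sigma]$, and equals $1$ afterwards. Then $\eta'\ge1$ on $[2\sigma,\infty)$, and $|r|-2\sigma\le\eta(r)\le|r|+4s$. Hence
\[
\Delta(r)=\eta(r)+6s-\eta(r-b_2)\in[0,12s].
\]
Fix a smooth function $\Omega_0\ge0$, supported in $(-5,5)$, with $\Omega_0'=2$ on $[-3,3]$. Define
\[
\Omega(r)=\sigma^2\sum_{j\in\mathbb{Z}:\ 40j\sigma\in[s/2,3s/4]}\Omega_0(r/\sigma-40j),\qquad
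\vartheta(r)=S(|r-b_1|/\sigma-3),
\]
and
\[
V(y)=\sum_{i=1}^m\eta(y_i-b_i)+\vartheta(y_1)\Delta(y_2)+S(8y_2/s-1)\,\Omega(y_1).
\]
Since $s=\sigma^2$, the bounds in (V1) hold for $V$, and (V2) is immediate. Note that $\Omega(y_1)=0$ for $|y_1-b_1|\le15\sigma$.

We claim that $\|\nabla V\|\ge1$ outside $B_b=b+[-3\sigma,3\sigma]^m$. There are four cases.
\begin{itemize}
\item If $|y_1-b_1|\le3\sigma$, then $V=\sum_i\eta(y_i-b_i)$. Outside $B_b$, some partial derivative has absolute value at least $1$.
\item If $3\sigma<|y_1-b_1|\le4\sigma$, then $\partial_1V=\eta'(y_1-b_1)+\vartheta'(y_1)\Delta(y_2)$. The two terms do not have opposite signs, so $|\partial_1V|\ge1$.
\item If $|y_1-b_1|>4\sigma$ and $y_2\ge2\sigma$, then $\vartheta=1$ and $\partial_2V\ge\eta'(y_2)\ge1$.
\item If $|y_1-b_1|>4\sigma$ and $y_2<2\sigma$, then the last term of $V$ vanishes near $y$, and $|\partial_1V|=1$.
\end{itemize}
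On a cube $B_{a'}$ with $a'\in A$ we have $y_2\ge s/4$ and $|y_1-b_1|\ge17\sigma$. There $\partial_1V=2\sigma\pm1\ge\sigma$.

Let $\Theta_0$ be the time-one flow of a fixed smooth vector field that is supported in $(-30,30)^m$ and equals $(20,0,\dots,0)$ on $[-25,25]^m$. Put
\[
\Theta(y)=a+\sigma\Theta_0((y-a)/\sigma),\qquad V_a=V\circ\Theta .
\]
The diffeomorphism $\Theta$ translates $B_a$ onto $B_b$. It is the identity near the other cubes and near the complement of $(-s,s)^m$. Its Jacobian and the inverse of its Jacobian are bounded by $C$, and its second derivatives by $C/\sigma$. Properties (V1)--(V4) follow, with $C_1$ large enough. \qed

\begin{thebibliography}{99}
\bibitem{ball} Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp.\ 1--58. Cambridge University Press (1997)
\bibitem{carmon} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71--120 (2020)
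\bibitem{cristofari} Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G.: Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929 (2025)
\bibitem{custodio} Cust\'odio, A.L., Diouane, Y., Garmanjani, R., Riccietti, E.: Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. J. Optim. Theory Appl. 188, 73--93 (2021)
\bibitem{dudley} Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227--236 (1974)
\bibitem{fliege} Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949--959 (2019)
\bibitem{gdf} Geoffrion, A.M., Dyer, J.S., Feinberg, A.: An interactive approach for multi-criterion optimization, with an application to the operation of an academic department. Manag. Sci. 19, 357--368 (1972)
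\bibitem{lapucci} Lapucci, M., Mansueto, P., Pucci, D.: Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450 (2024)
\bibitem{lin} Lin, X., Zhang, X., Yang, Z., Liu, F., Wang, Z., Zhang, Q.: Smooth Tchebycheff scalarization for multi-objective optimization. In: Proceedings of ICML (2024)
\bibitem{liuzzi} Liuzzi, G., Lucidi, S.: Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594 (2025)
\bibitem{miettinen} Miettinen, K.: Nonlinear Multiobjective Optimization. Kluwer (1999)
\bibitem{ny} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{nesterov} Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. 103, 127--152 (2005)
\bibitem{peng} Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550 (2026)
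\bibitem{vicente} Vicente, L.N.: Worst case complexity of direct search. EURO J. Comput. Optim. 1, 143--153 (2013)
\bibitem{wierzbicki} Wierzbicki, A.P.: The use of reference objectives in multiobjective optimization. In: Multiple Criteria Decision Making Theory and Application, pp.\ 468--486. Springer (1980)
\bibitem{xia} Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)
\bibitem{zhang} Zhang, Q., Li, H.: MOEA/D: a multiobjective evolutionary algorithm based on decomposition. IEEE Trans. Evol. Comput. 11, 712--731 (2007)
\end{thebibliography}

\end{document}
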